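\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,caption}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\s}{{\vec s}}
\newcommand{\smi}{{\vec s_{-i}}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\LD}{\mathrm{Ldim}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\lev}{\mathrm{lev}}
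\newcommand{\dec}{\mathrm{dec}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Hel}{d_{\mathrm{H}}}
\newcommand{\rlearn}{\mathtt{rLearn}}

\title{The Price of Replicability in PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm is $\rho$-\emph{replicable} if two runs that share their random
string, but draw independent samples, return the same hypothesis except with probability
$\rho$. The classes that can be learned in this way are those of finite Littlestone
dimension $d$, and the best general sample bounds have been quadratic in $d$. We show that
the true cost is the \emph{product} of $d$ and the VC dimension $v$. Every class can be
learned $\rho$-replicably to error $\eps$ from
$\widetilde O\big(\frac{vd}{\eps\rho^2}\big)$ examples in the realizable setting, and from
$\widetilde O\big(\frac{vd}{\eps\rho^2}+\frac{v^2}{\eps^2\rho^2}\big)$ examples in the
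agnostic setting. We prove matching lower bounds for all $v\ge2$ and $d\ge\max\{v,3\}$.
This determines the worst-case sample complexity of replicable PAC learning in
$v,d,\eps$ and $\rho$ simultaneously, up to logarithmic factors. Our learner is an
exponential mechanism in which the weight of each hypothesis is divided by the mass of its
neighborhood, measured at a random scale. The lower bounds come from a direct sum lemma for
replicable algorithms.
\end{abstract}

\section{Introduction}

An empirical finding becomes credible when a second team, working with fresh data, arrives
at it again. Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS22} turned this standard into
a property of algorithms. They called it reproducibility, and it is now known as
replicability.

\begin{definition}[Replicability \cite{ILPS22}]
An algorithm $\AAA$ that takes $n$ examples and a random string $r$ is
\emph{$\rho$-replicable} if, for every distribution $D$,
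\[
\Pr_{\s,\s\,'\sim D^n,\ r}\big[\AAA(\s;r)=\AAA(\s\,';r)\big]\ge1-\rho .
\]
\end{definition}

We study this requirement for binary classification. Let $\HH\subseteq\{0,1\}^\X$ be a
concept class. To avoid questions of measurability we take $\X$ to be countable; no bound
will depend on its size. For a distribution $D$ on $\X\times\{0,1\}$, let
$\err_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. An \emph{agnostic $(\eps,\delta)$-learner}
returns, with probability at least $1-\delta$, a hypothesis $h:\X\to\{0,1\}$ with
$\err_D(h)\le\inf_{c\in\HH}\err_D(c)+\eps$. A \emph{realizable} learner must do so only
when some $c\in\HH$ has error zero.

Throughout, $v\ge1$ is the VC dimension of $\HH$ and $d\ge v$ is its Littlestone dimension.
The latter is the largest depth of a complete binary tree, with nodes labeled by points,
all of whose branches are realized by $\HH$. It equals the optimal mistake bound in online
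learning \cite{Lit88}. Without replicability, realizable learning takes
$\widetilde\Theta(v/\eps)$ examples and agnostic learning takes $\Theta(v/\eps^2)$, at
constant confidence. Two basic questions about replicable learning were left open in
\cite{ILPS22}.

\textbf{What can be learned?} This has since been answered. Replicable, differentially
private and online learnability coincide, and all three hold exactly when $d$ is finite
\cite{ABLMM22,GKM21,BGH23,KKMV23}.

\textbf{How many examples are needed?} Here the general results all involve a square. A
private learner with $m$ examples yields a replicable one with $\widetilde O(m^2/\rho^2)$
examples \cite{BGH23}. Together with the recent private learner of Moran and Yan
\cite{MY26}, this gives $\widetilde O(d^2/(\eps^2\rho^2))$ in the realizable setting. For
finite classes there is a direct algorithm, whose cost is quadratic in $\log|\HH|$
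\cite{BGH23}. The quadratic loss is unavoidable for general statistical tasks
\cite{BGH23,HIKLY24}, so one might expect $d^2$ to be the right answer.

In this work we show that one of the two factors of $d$ is really the VC dimension, and
that the other is necessary.

\subsection{Our Main Results}

\begin{theorem}[The Price of Replicability]\label{thm:main}
Let $v\ge2$ and $d\ge\max\{v,3\}$, and let $\eps,\rho,\delta$ be at most a small absolute
constant. Over classes of VC dimension at most $v$ and Littlestone dimension at most $d$,
the worst-case sample complexity of $\rho$-replicable $(\eps,\delta)$-learning is
\[
\widetilde\Theta\Big(\frac{vd}{\eps\rho^2}\Big)\ \text{ (realizable)}
\qquad\text{and}\qquad
\widetilde\Theta\Big(\frac{vd}{\eps\rho^2}+\frac{v^2}{\eps^2\rho^2}\Big)\ \text{ (agnostic)}.
\]
The upper and lower bounds differ by a factor $O(\Lambda^2)$, where
$\Lambda=\ln\frac{2d}{\eps\rho\delta}$.
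\end{theorem}

So replicability multiplies the cost of realizable learning by $d/\rho^2$ in the worst
case. For bounded $v$ the dependence on $d$ is nearly linear, as it is for private learning
\cite{MY26,ST26}. In the agnostic setting, once $\eps\le v/d$, the Littlestone dimension
matters only through logarithms.

\subsubsection{Upper Bounds}

\begin{theorem}[Corollary \ref{cor:upper}, Restated]
Every class has a $\rho$-replicable realizable learner with sample complexity
$O\big(\frac{vd\Lambda^2}{\eps\rho^2}\big)$, and a $\rho$-replicable agnostic learner with
sample complexity $O\big((\frac{vd}{\eps}+\frac{v^2}{\eps^2})\frac{\Lambda^2}{\rho^2}\big)$.
If $\HH$ is finite, the same bounds with $\log_2|\HH|$ in place of $d$ are achieved by
learners that output a member of $\HH$ and use $O(n|\HH|^2)$ arithmetic operations on $n$
examples.
\end{theorem}

To see the idea, take a finite class, and let $\eps$ and $\rho$ be constants. The
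exponential mechanism \cite{MT07} gives $h$ the weight $e^{-\beta\,\loss(h)}$, where
$\loss(h)$ counts mistakes on the sample. A good hypothesis may be outnumbered $|\HH|$ to
one, which forces $\beta\approx\log|\HH|/n$. Losses fluctuate by $\sqrt n$ between samples,
so the two runs have similar output distributions only when $n\gtrsim\log^2|\HH|$.

However, the class induces only $n^{O(v)}$ labelings of the sample. A hypothesis can be
badly outnumbered only because many others look alike. We therefore use the weight
\[
\frac{e^{-\beta\,\loss(h)}}{\sum_{g\in\HH}e^{-\lambda\,\dist(h,g)}},
\]
where $\dist$ is Hamming distance on the sample. Now each labeling has total weight at most
one, and $\beta\approx v/n$ is enough, provided $\lambda\approx\log|\HH|/n$. The large
parameter $\lambda$ multiplies only distances between hypotheses, and a short distance
depends on few examples. We draw $\lambda$ at random and show by a telescoping argument
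that the distances that matter are about $v/\lambda$ on average. The squared influences of
the examples then sum to about $\lambda^2\cdot v/\lambda=v\log|\HH|/n$, and correlated
sampling finishes the job (Section~\ref{sec:learner}).

For a general class we replace the counting measure by a \emph{local prior}
(Section~\ref{sec:priors}). This measure depends on the sample, but it barely changes when
one example is deleted. It makes $\HH$ behave like a class of size $e^{\widetilde O(d)}$.

\subsubsection{Lower Bounds}

\begin{theorem}[Theorem \ref{thm:lower}, Restated]
For $v,d,\eps,\rho,\delta$ as in Theorem~\ref{thm:main}, some finite class with
$\VC\le v$ and $\LD\le d$ requires $\Omega\big(\frac{vd}{\eps\rho^2}\big)$ examples for
$\rho$-replicable realizable learning. Every class of VC dimension $v$ requires
$\Omega\big(\frac{v^2}{\eps^2\rho^2}\big)$ examples for $\rho$-replicable agnostic learning.
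\end{theorem}

The hard class has $\Theta(v)$ blocks, and the data in each block come from $\Theta(d/v)$
sources with random weights. In most blocks, an accurate hypothesis reveals a secret of one
of the sources, so it must change as the weight of that source falls to zero. The learner
chooses the source, but it cannot avoid being sensitive in $\Omega(v)$ orthogonal
directions at once. We show in Section~\ref{sec:lower} that it then needs
$\Omega(v/\rho^2)$ examples per source.

\paragraph{Related Work.}
The two closest works are about privacy. Moran and Yan \cite{MY26} learn Littlestone
classes privately from $O(d\log d)$ examples. Our local priors are built from their ranks
and candidate sets, and the combinatorial arguments in Section~\ref{sec:priors} are theirs.
Stemmer and Tsfadia \cite{ST26} construct classes of VC dimension two that need
$\Omega(d\log d)$ examples under privacy. Each block of our hard class is a slight variant
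of their class, and we use their decoder. We include proofs of what we take from both
papers. The new ingredients are the learner, its analysis, and the direct sum lemma.

Making an output distribution stable and then applying correlated sampling is the method of
\cite{GKM21,BGH23,KKMV23}. Our telescoping over a random scale is modeled on the analysis
of random metric partitions \cite{CKR05,FRT04}. Sums of inverse neighborhood masses appear
in metric geometry as Willerton's \emph{spread} \cite{Wil15}.

The factor $\rho^{-2}$ was shown to be necessary for a single coin in \cite{ILPS22}. Our
direct sum lemma builds on that argument and on its isoperimetric extension by Hopkins et
al.\ \cite{HIKLY24}. The agnostic term $v^2/(\eps\rho)^2$ is close to known lower bounds
for many coins \cite{BGH23,HIKLY24,HLYY25}, and we derive it for completeness. For
realizable learning, Larsen et al.\ \cite{LMPS26} prove a lower bound of nearly
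$(\log|\HH|)^{3/2}$, and Zhang \cite{Zha26} proves one of order $v^{3/2}/(\eps\rho)$. A
bound of $\widetilde\Omega(d)$ follows from \cite{ST26}, since replicable learners can be
made private.

\paragraph{Open Questions and Future Work.}
Theorem~\ref{thm:main} is a worst-case statement, and individual classes can be much
easier. When $v=1$, for instance, $\mathrm{poly}(\log^*d)$ examples suffice for constant
$\eps,\rho,\delta$ \cite{Yan25,BGH23}, which is why the lower bound assumes $v\ge2$. An
invariant that is tight for each class, as sought in \cite{ILPS22}, is not given here. Is
the replicable sample complexity of every class at most $\widetilde O(v)$ times its private
sample complexity? Can the factor $\Lambda^2$ be removed? Finally, our general learner is
not computationally efficient. For which natural classes can its weights be sampled
quickly?

\section{Local Priors}\label{sec:priors}

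Given a class $\UU$ and a finite set $X\subseteq\X$, a \emph{cell of $X$} is an equivalence
class of $\UU$ under agreement on $X$.

\begin{definition}[Local Prior]
An \emph{$(L,\eta)$-local prior} for $\HH$ consists of a countable class
$\UU\supseteq\HH$ with $\VC(\UU)=v$, and a finitely supported measure $\mu_X$ on $\UU$ for
each finite $X\subseteq\X$, such that for every cell $V$ of $X$ and every $x\in\X$,
\begin{equation}\label{eq:prior}
1\le\mu_X(V)\le e^L
\qquad\text{and}\qquad
\sum_{h\in V}\big|\mu_{X\cup\{x\}}(h)-\mu_X(h)\big|\le\eta\,\mu_X(V).
\end{equation}
\end{definition}

The counting measure on a finite class $\HH$ is a $(\ln|\HH|,0)$-local prior. In this
section we show that the construction of \cite{MY26} provides one in general.

\begin{theorem}[Littlestone Classes Have Local Priors]\label{thm:prior}
For every $\eta\in(0,1/2]$, the class $\HH$ has an $(L,\eta)$-local prior with
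$L=\ln2+d\ln(16(d+1)/\eta)$.
\end{theorem}

For $h:\X\to\{0,1\}$ and $A\subseteq\X$, let $\HH[h,A]$ be the set of concepts in $\HH$
that agree with $h$ on $A$. Put $\LD(\emptyset)=-1$. For $0\le k\le d+1$, define
\[
\UU_k=\big\{h:\ \LD(\HH[h,A])\ge j\ \text{ for all }0\le j\le k
\text{ and all }|A|\le d+1-j\big\}.
\]
Let $\UU=\UU_0$. This class contains $\HH$. Its members agree with some concept on any
$d+1\ge v+1$ points, so $\VC(\UU)=v$. Note that $\UU_{d+1}=\emptyset$.

The \emph{rank} $\rk(h)$ of $h\in\UU$ is the largest $k$ with $h\in\UU_k$. Since
$h\notin\UU_{\rk(h)+1}$, we can fix a set $A_h$ with
\[
|A_h|\le d-\rk(h)\qquad\text{and}\qquad\LD(\HH[h,A_h])\le\rk(h).
\]
Let $N_h$ be the set of $g\in\UU$ that agree with $h$ on $A_h$.

\begin{lemma}[Dimension Bounds \cite{MY26}]\label{lem:dim}
For $0\le k\le d$ we have $\LD(\UU_k)\le d-k$. If $\rk(h)\ge k$, then
$\LD(N_h\cap\UU_k)\le\rk(h)-k$.
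\end{lemma}

\begin{proof}
Suppose $N_h\cap\UU_k$ shatters a tree of depth $\rk(h)-k+1$. A branch together with $A_h$
has at most $d+1-k$ points, labeled by a member of $\UU_k$. So the concepts in
$\HH[h,A_h]$ that follow this branch have Littlestone dimension at least $k$. Attaching
their trees at the leaves gives $\LD(\HH[h,A_h])\ge\rk(h)+1$, a contradiction. The first
claim is the same argument with $\emptyset$ and $d$ in place of $A_h$ and $\rk(h)$.
\end{proof}

In particular $N_h\cap\UU_{\rk(h)}=\{h\}$. Thus $h$ is determined by its rank and finitely
many labeled points, and $\UU$ is countable.

For a cell $V$, define a set $\Sel(V)\subseteq V$ of \emph{selected} hypotheses by going
through the ranks from $d$ down to $0$. We select $g\in V$ unless $g\in N_h$ for some
selected $h$ of higher rank. Every $g\in V$ then lies in $N_h$ for some $h\in\Sel(V)$ with
$\rk(h)\ge\rk(g)$. Let $\Gamma=2(d+1)$.

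\begin{lemma}[Counting \cite{MY26}]\label{lem:count}
The set $\Sel(V)$ has at most $\Gamma^{d-k}$ members of rank $k$. For any $h\in\UU$ with
$\rk(h)\ge k$, at most $\Gamma^{\rk(h)-k}$ of them lie in $N_h$.
\end{lemma}

\begin{proof}
Call a finite family $G$ \emph{good} if $|G|\ge2$ and, at every point, fewer than
$|G|/\Gamma$ of its members disagree with its majority vote $g^*$. On any set of at most
$d+1$ points, more than half of a good family agrees with $g^*$, and hence at least two
members do.

We claim that the rank-$k$ members of $\Sel(V)$ contain no good family $G$. Suppose they
do. Then $g^*\in\UU_k$, because on each set of at most $d+1$ points it agrees with a member
of $\UU_k$. Next let $|A|\le d-k$. Take distinct $g,g'\in G$ that agree with $g^*$ on $A$,
and a point $x$ where they differ. Both $\HH[g,A\cup\{x\}]$ and $\HH[g',A\cup\{x\}]$ have
dimension at least $k$, so $\LD(\HH[g^*,A])\ge k+1$. Hence $g^*\in\UU_{k+1}$. Also
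$g^*\in V$, so $g^*\in N_h$ for some selected $h$ of rank above $k$. Some $g\in G$ agrees
with $g^*$ on $A_h$. This $g$ lies in $N_h$ and could not have been selected, which proves
the claim.

Finally, a finite family $G$ with $\LD(G)\le j$ and no good subfamily has
$|G|\le\Gamma^j$. Indeed, if $|G|\ge2$, some point splits $G$ into two parts of size at
least $|G|/\Gamma$. One part has dimension at most $j-1$, and we induct. The lemma now
follows from Lemma~\ref{lem:dim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Let $M=8\Gamma/\eta$. Set $\mu_X(h)=M^{\rk(h)}$ if $h$ is selected in its cell of $X$, and
$\mu_X(h)=0$ otherwise. Each cell has a selected member, so Lemma~\ref{lem:count} gives
$1\le\mu_X(V)\le\sum_{k\le d}\Gamma^{d-k}M^k\le2M^d=e^L$. The same lemma shows that for
any cell $V'$ of any finite set, and any $h\in\UU$,
\begin{equation}\label{eq:charge}
\sum_{g\in\Sel(V')\cap N_h,\ \rk(g)<\rk(h)}M^{\rk(g)}
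\le M^{\rk(h)}\sum_{j\ge1}(\Gamma/M)^j\le\frac\eta4M^{\rk(h)}.
\end{equation}

Adding $x$ splits $V$ into at most two cells. A hypothesis that becomes selected lies in
$N_h$ for some $h\in\Sel(V)$ of higher rank. By \eqref{eq:charge}, applied to the new
cells, the weight gained is at most $\frac\eta2\mu_X(V)$. In particular
$\mu_{X\cup\{x\}}(V)\le2\mu_X(V)$. A hypothesis that stops being selected lies in $N_h$ for
some $h$ of higher rank that is selected in a new cell. By \eqref{eq:charge}, applied to
$V$, the weight lost is at most $\frac\eta4\mu_{X\cup\{x\}}(V)\le\frac\eta2\mu_X(V)$. All
other weights stay the same.
\end{proof}

\section{Replicable Learning}\label{sec:learner}

\subsection{Replicable Learner: An Overview}

Fix a local prior and a positive integer $K$. For a sample $\s=((x_i,y_i))_i$, write
$\mu_\s$ for the measure attached to its set of points, and define
\[
\dist_\s(h,g)=\#\{i:h(x_i)\ne g(x_i)\},\qquad
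\loss_\s(h)=\min\big\{K,\ \#\{i:h(x_i)\ne y_i\}\big\}.
\]
The cap $K$ is there to keep the realizable learner replicable on distributions that are
not realizable.

\begin{algorithm}[H]
\caption{$\rlearn(\s;r)$ ~ // a $\rho$-replicable PAC learner\\
Input: a sample $\s$ of $n$ labeled examples\\
Parameters: accuracy $\eps$, failure rate $\delta$, cap $K$, and an $(L,n^{-2})$-local
prior with $L\ge1$\\
Output: a hypothesis in $\UU$}
\label{alg:learn}
\begin{algorithmic}[1]
\STATE $\ell\gets v\ln(n+1)+\ln(2/\delta)$, \ $\Delta\gets\eps n/8$, \
$\beta\gets\ell/\Delta$, \ $\lambda_0\gets L/\Delta$
\STATE $\lambda\gets_r[\lambda_0,2\lambda_0]$ uniformly
\FORALL{$h$ in the support of $\mu_\s$}
\STATE $Z_\s(h)\gets\sum_g\mu_\s(g)\,e^{-\lambda\,\dist_\s(h,g)}$
\STATE $W_\s(h)\gets\mu_\s(h)\,e^{-\beta\,\loss_\s(h)}/Z_\s(h)$
\ENDFOR
\STATE $T_\s\gets\sum_hW_\s(h)$, \ $Q_\s\gets W_\s/T_\s$
\STATE Read from $r$ independent $\mathrm{Exp}(1)$ variables $(\tau_h)_{h\in\UU}$
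\RETURN the $h$ that minimizes $\tau_h/Q_\s(h)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Replicable Learning from a Local Prior]\label{thm:learner}
There is an absolute constant $C$ such that the following hold for all
$\eps,\rho,\delta\in(0,1)$.
\begin{enumerate}
\item If $n\ge\frac{C}{\rho^2}\big(\frac{\ell L}{\eps}+\frac{\ell^2}{\eps}\big)$ and
$K=\lceil4\Delta\rceil$, then $\rlearn$ is a $\rho$-replicable realizable
$(\eps,\delta)$-learner.
\item If $n\ge\frac{C}{\rho^2}\big(\frac{\ell L}{\eps}+\frac{\ell^2}{\eps^2}\big)$ and
$K=n$, then $\rlearn$ is a $\rho$-replicable agnostic $(\eps,\delta)$-learner.
\end{enumerate}
\end{theorem}

Since $\ell,L\ge1$, either hypothesis gives $\Delta\ge1$ and $\beta,\lambda\le1$ when $C$
is large. We assume these inequalities from now on.

We measure the distance between distributions by $\Hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Recall
that $\TV\le\Hel$ and $\Hel(P^n,Q^n)^2\le n\,\Hel(P,Q)^2$. We use three further standard
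facts.

\textbf{Correlated sampling} \cite{KT02,AS19}. The minimizer of $\tau_h/P(h)$ has law $P$.
It differs from the minimizer of $\tau_h/Q(h)$ with probability at most $2\TV(P,Q)$.

\textbf{Efron--Stein inequality} \cite[Theorem 3.1]{BLM13}. Let $\s$ have independent
entries, and let $\smi$ be $\s$ with entry $i$ deleted. For bounded functions
$f,f_1,\dots,f_n$ we have $\mathrm{Var}\,f(\s)\le\sum_i\E\,(f(\s)-f_i(\smi))^2$.

\textbf{Uniform convergence} \cite{BEHW89,AB99}. For a class of VC dimension $v$ and an
absolute constant $C'$, each of the following holds with probability at least
$1-\delta/2$. If $n\ge C'(v\ln\frac2\eps+\ln\frac2\delta)/\eps$, every member with
empirical error at most $\eps/2$ has error at most $\eps$. If
$n\ge C'(v+\ln\frac2\delta)/\eps^2$, all empirical errors are within $\eps/4$ of the true
errors.

\subsection{Analysis of \texorpdfstring{$\rlearn$}{rLearn} (Algorithm~\ref{alg:learn})}

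The next three lemmas hold for every sample $\s$ of size $n$. We fix one and drop the
subscript. By the Sauer--Shelah lemma its points have at most $(n+1)^v\le e^\ell$ cells.
The functions $\dist$, $\loss$ and $Z$ depend only on cells, so we also apply them to
cells. Let $k^*=\min_{h\in\UU}\loss(h)$.

The first lemma shows that the total weight is pinned down to within $e^{O(\ell)}$, even
though the prior masses range up to $e^L$.

\begin{lemma}[Total Weight]\label{lem:total}
For every $\lambda\ge\lambda_0$,
\[
e^{-\beta k^*-2\ell}\le T\le e^{-\beta k^*+\ell}
\qquad\text{and}\qquad
\Pr_{h\sim Q}[\loss(h)\ge k^*+4\Delta]\le\delta/2 .
\]
\end{lemma}

\begin{proof}
Every cell has $Z(V)\ge\mu(V)$, and so $W(V)\le e^{-\beta\,\loss(V)}$. Summing over cells
gives the upper bound on $T$.

For the lower bound, let $V_0$ be a cell of loss $k^*$, and let $V_1$ maximize
$\mu(V)e^{-\lambda_0\dist(V,V_0)}$. The maximum is at least $\mu(V_0)\ge1$, while
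$\mu(V_1)\le e^L$. Hence $\dist(V_1,V_0)\le L/\lambda_0=\Delta$, and so
$\loss(V_1)\le k^*+\Delta$. By maximality and the triangle inequality, every cell $V$
satisfies
\[
\mu(V)\le\mu(V_1)\,e^{\lambda_0(\dist(V,V_0)-\dist(V_1,V_0))}
\le\mu(V_1)\,e^{\lambda\,\dist(V,V_1)}.
\]
Thus $Z(V_1)\le e^\ell\mu(V_1)$, and
$T\ge W(V_1)\ge e^{-\beta(k^*+\Delta)-\ell}=e^{-\beta k^*-2\ell}$.

The cells of loss at least $k^*+4\Delta$ have total weight at most
$e^{\ell}e^{-\beta k^*-4\ell}\le e^{-\ell}T\le\delta T/2$.
\end{proof}

The sum $Z(h)$ defines a distribution $\pi_h(g)=\mu(g)e^{-\lambda\,\dist(h,g)}/Z(h)$ on
the neighbors of $h$. Let
\[
R(\lambda)=\E_{h\sim Q}\,\E_{g\sim\pi_h}\dist(h,g).
\]
The next lemma bounds this radius in terms of $\ell$ rather than $L$. This is where the VC
dimension replaces one factor of the Littlestone dimension.

\begin{lemma}[Neighborhoods Are Small at a Random Scale]\label{lem:radius}
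$\E_\lambda R(\lambda)\le3\ell/\lambda_0$.
\end{lemma}

\begin{proof}
We have $\frac{\partial}{\partial\lambda}\ln Z(h)=-\E_{g\sim\pi_h}\dist(h,g)$, and $Z(h)$
is the only factor of $W(h)$ that depends on $\lambda$. Therefore
$\frac{\partial}{\partial\lambda}\ln T=R(\lambda)$. Integrating and using
Lemma~\ref{lem:total},
\[
\E_\lambda R(\lambda)=\frac{\ln T(2\lambda_0)-\ln T(\lambda_0)}{\lambda_0}
\le\frac{3\ell}{\lambda_0}.\qedhere
\]
\end{proof}

Let $Q_\smi$ be the distribution computed from $\smi$ with the same local prior and the
same values of $\beta,\lambda$ and $K$.

\begin{lemma}[Total Influence]\label{lem:influence}
$\displaystyle\sum_{i=1}^n\Hel(Q_\s,Q_\smi)^2\le8\beta^2K+32\lambda^2R(\lambda)+32/n$.
\end{lemma}

\begin{proof}
For nonzero vectors $a,b$ we have
$\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le\frac{2\|a-b\|}{\|a\|}$. So if $P,P'$ are the
normalizations of nonnegative weight functions $w,w'$, then
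\begin{equation}\label{eq:normalize}
\Hel(P,P')^2\le4\,\|\sqrt w-\sqrt{w'}\|_2^2\big/\|w\|_1 .
\end{equation}
We delete example $i$ in two steps. Let $Z_i,W_i,Q_i$ be computed from the old prior
$\mu_\s$, but with $\dist_\smi$ and $\loss_\smi$.

\textbf{Changing the distances and losses:} Let
$p_i(h)=\Pr_{g\sim\pi_h}[g(x_i)\ne h(x_i)]$ and
$e_i(h)=\loss_\s(h)-\loss_\smi(h)\in\{0,1\}$. Then
$Z_i(h)=Z(h)\,(1+(e^\lambda-1)p_i(h))$, and so $W_i(h)=W(h)e^{u_i(h)}$ with
\[
u_i(h)=\beta e_i(h)-\ln\big(1+(e^\lambda-1)p_i(h)\big).
\]
This is a difference of two nonnegative terms, and $e^\lambda-1\le2\lambda$. Hence
$u_i^2\le\beta^2e_i+4\lambda^2p_i$. Also $u_i\le1$, so $|e^{u_i/2}-1|\le|u_i|$. By
\eqref{eq:normalize}, $\Hel(Q,Q_i)^2\le4\,\E_{h\sim Q}u_i(h)^2$.

Now $e_i(h)=1$ only if $h$ errs on example $i$ and makes at most $K$ mistakes in all, so
$\sum_ie_i(h)\le K$. Moreover $\sum_ip_i(h)=\E_{g\sim\pi_h}\dist(h,g)$. Therefore
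\[
\sum_i\Hel(Q,Q_i)^2\le4\beta^2K+16\lambda^2R(\lambda).
\]

\textbf{Changing the prior:} Let $\eta=n^{-2}\le1/2$. The functions $\dist_\smi$,
$\loss_\smi$, $Z_i$ and $Z_\smi$ depend only on cells of $\smi$. By \eqref{eq:prior}, the
masses of each such cell under $\mu_\s$ and $\mu_\smi$ have ratio in $[1-\eta,1+\eta]$. So
$Z_i/Z_\smi$ lies in this interval too. For each cell $V$ of $\smi$,
\[
\sum_{h\in V}\Big|\frac{\mu_\s(h)}{Z_i(V)}-\frac{\mu_\smi(h)}{Z_\smi(V)}\Big|
\le\frac{\eta\,\mu_\smi(V)}{Z_i(V)}
+\mu_\smi(V)\Big|\frac1{Z_i(V)}-\frac1{Z_\smi(V)}\Big|
\le4\eta\,\frac{\mu_\smi(V)}{Z_\smi(V)} .
\]
Multiplying by $e^{-\beta\,\loss_\smi(V)}$ and summing gives
$\|W_i-W_\smi\|_1\le4\eta\,T_\smi$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, inequality
\eqref{eq:normalize} yields $\Hel(Q_i,Q_\smi)^2\le16\eta$.

The lemma follows from $\Hel(Q,Q_\smi)^2\le2\Hel(Q,Q_i)^2+2\Hel(Q_i,Q_\smi)^2$.
\end{proof}

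\begin{proof}[Proof of Theorem~\ref{thm:learner}]
\textbf{Correctness:} Given $\s$ and $\lambda$, the output $h$ has law $Q_\s$. By
Lemma~\ref{lem:total}, $\loss(h)<k^*+4\Delta$ except with probability $\delta/2$. In the
realizable case $k^*=0$ and $4\Delta\le K$, so $h$ has empirical error below $\eps/2$. In
the agnostic case the cap has no effect, so the empirical error of $h$ exceeds that of any
$c\in\HH$ by less than $\eps/2$. The hypotheses on $n$ allow us to apply uniform
convergence to $\UU$, which has VC dimension $v$. This gives the required accuracy, except
with a further probability $\delta/2$.

\textbf{Replicability:} Let $D$ be any distribution. By Lemmas~\ref{lem:radius}
and~\ref{lem:influence} and $\lambda\le2\lambda_0$, every sample satisfies
\[
\E_\lambda\sum_i\Hel(Q_\s,Q_\smi)^2\le\sigma^2,\qquad\text{where}\quad
\sigma^2=\frac{8\ell^2K}{\Delta^2}+\frac{384\,\ell L}{\Delta}+\frac{32}n .
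\]
For fixed $\lambda$, apply the Efron--Stein inequality to $\sqrt{Q_\s(h)}$ for each
$h\in\UU$ and sum. For independent $\s,\s\,'\sim D^n$ this gives
\[
\E\,\Hel(Q_\s,Q_{\s\,'})^2=2\,\E_\lambda\sum_h\mathrm{Var}_\s\sqrt{Q_\s(h)}\le2\sigma^2 .
\]
The two runs share $\lambda$ and $(\tau_h)$, so they disagree with probability at most
$2\,\E\,\TV(Q_\s,Q_{\s\,'})\le\sqrt8\,\sigma$.

\textbf{Sample complexity:} It remains to check that $\sigma^2\le\rho^2/8$. The last two
terms of $\sigma^2$ are $O(\ell L/(\eps n))$. The first is at most $320\ell^2/(\eps n)$
when $K\le5\Delta$, and it equals $512\ell^2/(\eps^2n)$ when $K=n$. So a large enough $C$
suffices.
\end{proof}

\subsection{Learners for Littlestone Classes and Finite Classes}

\begin{corollary}\label{cor:upper}
Let $\Lambda=\ln\frac{2d}{\eps\rho\delta}$. The class $\HH$ has $\rho$-replicable
realizable and agnostic $(\eps,\delta)$-learners with sample complexity
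\[
O\Big(\frac{vd\,\Lambda^2}{\eps\rho^2}\Big)\qquad\text{and}\qquad
O\Big(\Big(\frac{vd}{\eps}+\frac{v^2}{\eps^2}\Big)\frac{\Lambda^2}{\rho^2}\Big),
\]
respectively. For finite $\HH$, the same bounds with $\log_2|\HH|$ in place of $d$ are
achieved with outputs in $\HH$ and $O(n|\HH|^2)$ arithmetic operations.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:prior} with $\eta=n^{-2}$ gives $L=O(d\ln(dn))$. Let $n$ be $C_1$ times
the stated expression. Then $\ln n=O(\Lambda+\ln C_1)$, so
$\ell=O(v(\Lambda+\ln C_1))$ and $L=O(d(\Lambda+\ln C_1))$. Since $v\le d$, the hypothesis
of Theorem~\ref{thm:learner} holds for a large enough absolute constant $C_1$. For finite
$\HH$, use the counting measure on $\UU=\HH$ with $L=\log_2|\HH|\ge v$.
\end{proof}

\section{Replicability Lower Bounds}\label{sec:lower}

Are all the factors in Corollary~\ref{cor:upper} needed? In this section we show that,
apart from $\Lambda^2$, they are.

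\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\eps\le1/16000$, $\rho\le1/24$ and $\delta\le1/10$.
\begin{enumerate}
\item For all $v\ge2$ and $d\ge\max\{v,3\}$, there is a finite class with $\VC\le v$ and
$\LD\le d$ for which every $\rho$-replicable realizable $(\eps,\delta)$-learner uses
$\Omega(vd/(\eps\rho^2))$ examples. This holds even if replicability is required only on
realizable distributions.
\item For every class of VC dimension $v$, every $\rho$-replicable agnostic
$(\eps,\delta)$-learner uses $\Omega(v^2/(\eps^2\rho^2))$ examples.
\end{enumerate}
\end{theorem}

An agnostic learner is also a realizable one, and the class of all functions on $v$ points
has both dimensions equal to $v$. So Corollary~\ref{cor:upper} and
Theorem~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\subsection{A Direct Sum Lemma}

Consider distributions $D_{\theta,t}$ on a finite set. Here $\theta$ is a random secret
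with finitely many values, and $t=(t_{ij})$ is independent of $\theta$ and uniform in
$[0,1]^{b\times m}$. We think of $t_{ij}$ as the strength of source $j$ in block $i$. For
each block $i$ we are given a function $\lev_i(h,\theta)\in[m]\cup\{\bot\}$, which names
the source, if any, whose secret the output $h$ reveals.

\begin{lemma}[Direct Sum]\label{lem:direct}
Let $\rho\le1/24$, and let $\AAA$ use $n$ examples and be $\rho$-replicable on every
$D_{\theta,t}$. Assume the following.
\begin{enumerate}
\item[(i)] $\Hel(D_{\theta,t},D_{\theta,t'})^2\le\gamma\|t-t'\|_2^2$ for all $\theta,t,t'$.
\item[(ii)] Whenever $t_{ij}=0$, every map $\Psi$ from distributions to outputs satisfies
$\Pr_\theta[\lev_i(\Psi(D_{\theta,t}),\theta)=j]\le\frac1{2m}$.
\item[(iii)] $\frac1b\sum_i\Pr[\lev_i(\AAA(\s;r),\theta)\ne\bot]\ge\frac23$, over the
choice of $\theta,t,r$ and $\s\sim D_{\theta,t}^n$.
\end{enumerate}
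Then $n\ge b/(192^2\gamma\rho^2)$.
\end{lemma}

\begin{proof}
For fixed $r$ and $\theta$, let $f_h(t)=\Pr_{\s\sim D_{\theta,t}^n}[\AAA(\s;r)=h]$. Only
finitely many $h$ occur. By (i), each $f_h$ is $\sqrt{n\gamma}$-Lipschitz. Let
$p=\max_hf_h$. Two runs agree with probability $\sum_hf_h^2\le p$, so $\E[1-p]\le\rho$.
Here and below, expectations are over $r$, $\theta$ and $t$.

Let $\phi(x)=\min\{1,\max\{0,4x-2\}\}$ and $g_h=\phi\circ f_h$. At each $t$, at most one
$g_h$ is nonzero. Since $|\phi(x)-x|\le1-x$ on $[0,1]$, we have
$\sum_h|g_h-f_h|\le2(1-p)$. Define
\[
G_{ij}(t)=\sum_{h:\ \lev_i(h,\theta)=j}g_h(t).
\]
By (iii), $\sum_{i,j}\E\,G_{ij}(t)\ge b(\frac23-2\rho)\ge\frac{7b}{12}$.

Let $t^{ij}$ be $t$ with coordinate $(i,j)$ set to zero. For fixed $r$, apply (ii) with
$\Psi(D)$ equal to a most likely output of $\AAA(\cdot\,;r)$ on $D^n$. This gives
$\E\,G_{ij}(t^{ij})\le\frac1{2m}$. The difference $G_{ij}(t)-G_{ij}(t^{ij})$ is at most the
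integral of $|\partial_{ij}G_{ij}|$ over $t_{ij}\in[0,1]$. Hence
\[
\E\sum_{i,j}|\partial_{ij}G_{ij}(t)|\ge\frac{7b}{12}-\frac b2=\frac b{12}.
\]

We now bound the same sum from above. For almost every $t$, the gradient of $g_h$ vanishes
unless $\frac12<f_h(t)<\frac34$. At most one $h$ satisfies this. Such an $h$ exists with
probability at most $\Pr[1-p>\frac14]\le4\rho$. When it exists, it contributes to at most
one $G_{ij}$ in each block. By the Cauchy--Schwarz inequality the sum is then at most
$\sqrt b\,\|\nabla g_h\|_2\le4\sqrt{bn\gamma}$. So $b/12\le16\rho\sqrt{bn\gamma}$, which
is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Each block of the hard class is given by the following lemma. It is essentially contained
in \cite{ST26}, and we prove it in Appendix~\ref{app:block}.

\begin{lemma}[A Hard Block, after \cite{ST26}]\label{lem:block}
For each $m\ge1$ there is a finite class $\HH_m=\{c_\xi\}$ with $\VC\le2$ and
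$\LD\le m+2$, together with the following objects: a random parameter $\xi$; an independent
random chain of finite sets $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_m$;
distributions $P_{\xi,F}$ on examples labeled by $c_\xi$, whose supports are disjoint for
distinct $F$; and a decoding function $\dec(h,\xi)$. Both $\xi$ and the chain take finitely
many values, and the following hold.
\begin{enumerate}
\item[(a)] For every $j\in[m]$ and every $u$,
$\ \Pr[u\in F_j\setminus F_{j-1}\mid(F_k)_{k\ne j}]\le\frac1{2m}$.
\item[(b)] Let a hypothesis $h$ be generated from $P_{\xi,F_1},\dots,P_{\xi,F_m}$ and
independent randomness. The probability that $h$ has error at most $1/4$ on some
$P_{\xi,F_j}$, and yet $\dec(h,\xi)\notin F_m$, is at most $1/50$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Realizable learning:} Let $b=\min\{\lfloor v/2\rfloor,\lfloor d/3\rfloor\}$ and
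$m=\lfloor d/b\rfloor-2$. Then $b\ge v/5$ and $bm\ge d/4$. The domain consists of $b$
disjoint copies of the domain of $\HH_m$, and one dummy point that is always labeled $0$. A
concept chooses a member of $\HH_m$ on each copy. Both dimensions are subadditive over the
copies, so $\VC\le2b\le v$ and $\LD\le b(m+2)\le d$.

The secret $\theta$ consists of an independent parameter $\xi^i$ and chain $(F^i_j)_j$ for
each block $i$. Let $\alpha=8000\eps\le\frac12$. The distribution $D_{\theta,t}$ draws from
$P_{\xi^i,F^i_j}$ on copy $i$ with probability $\alpha t_{ij}^2/(bm)$, and returns the
dummy example with the remaining probability. It is realizable. Let $h^i$ be the
restriction of $h$ to copy $i$. Put $\lev_i(h,\theta)=j$ if
$\dec(h^i,\xi^i)\in F^i_j\setminus F^i_{j-1}$, and $\lev_i(h,\theta)=\bot$ if there is no
such $j$. We check the conditions of Lemma~\ref{lem:direct}.

(i) The sources have disjoint supports, so together they contribute
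$\frac\alpha{bm}\|t-t'\|_2^2$ to $\Hel^2$. The dummy coordinate of $\sqrt{D_{\theta,t}}$ is
$(1-\alpha\|t\|_2^2/(bm))^{1/2}$. Its gradient has squared norm at most
$\frac\alpha{bm}\cdot\frac\alpha{1-\alpha}\le\frac\alpha{bm}$. So we may take
$\gamma=2\alpha/(bm)$.

(ii) Let $t_{ij}=0$, and condition on all of $\theta$ except $F^i_j$. This fixes
$D_{\theta,t}$ and $\xi^i$, and hence the decoded element. Now apply
Lemma~\ref{lem:block}(a).

(iii) Call a pair $(i,j)$ \emph{missed} if the output has error above $1/4$ on that source.
A missed pair with $t_{ij}\ge\frac1{10}$ adds at least $\alpha/(400bm)$ to the total error.
If the total error is at most $\eps$, there are at most $bm/20$ such pairs. So the expected
fraction of missed pairs is at most $\delta+\frac1{10}+\frac1{20}\le\frac14$. The same
bound then holds for the expected fraction of blocks in which all $m$ pairs are missed. By
Lemma~\ref{lem:block}(b), the average in (iii) is at least $1-\frac14-\frac1{50}>\frac23$.

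Lemma~\ref{lem:direct} gives $n=\Omega(b^2m/(\alpha\rho^2))=\Omega(vd/(\eps\rho^2))$.

\textbf{Agnostic learning:} Let $x_1,\dots,x_v$ be shattered. Take $b=v$, $m=1$ and
$\alpha=200\eps$, and let $\theta$ be uniform in $\{0,1\}^v$. The distribution
$D_{\theta,t}$ picks a uniform $x_i$ and labels it $\theta_i$ with probability
$(1+\alpha t_i)/2$. Put $\lev_i(h,\theta)=1$ if $h(x_i)=\theta_i$, and $\bot$ otherwise.

The coordinates of $\sqrt{D_{\theta,t}}$ are $\sqrt{(1\pm\alpha t_i)/(2v)}$, so (i) holds
with $\gamma=\alpha^2/v$. When $t_i=0$ the distribution does not depend on $\theta_i$,
which gives (ii). The excess error of $h$ is
$\frac\alpha v\sum_{i:h(x_i)\ne\theta_i}t_i$. If this is at most $\eps$, then at most
$v/20$ of the wrong indices have $t_i\ge\frac1{10}$. So the expected fraction of wrong
indices is at most $\delta+\frac1{10}+\frac1{20}\le\frac14$, which gives (iii). Hence
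$n=\Omega(v^2/(\eps^2\rho^2))$.
\end{proof}

\appendix

\section{A Hard Class of VC Dimension Two}\label{app:block}

In this section we prove Lemma~\ref{lem:block}. The construction and the arguments are
those of Stemmer and Tsfadia \cite{ST26}, with small changes to the distributions and to
the test used by the decoder.

\medskip\noindent\textbf{Faces and Chains.}
Let $Y_0$ be a single point, with \emph{faces} $\emptyset$ and $Y_0$. For $1\le k\le m$,
let $Y_k=[2m]^{Y_{k-1}}$ be the set of words whose positions are indexed by $Y_{k-1}$. The
faces of $Y_k$ are $\emptyset$ and the sets
\[
[S,a]=\{u\in Y_k:\ u\text{ agrees with }a\text{ outside }S\},\qquad
a\in Y_k,\quad S\text{ a face of }Y_{k-1}.
\]
Pairwise intersecting faces prescribe compatible letters, so they share a word $a$. Also
$[S,a]\cap[S',a]=[S\cap S',a]$. Induction on $k$ now gives three facts. Faces are closed
under intersection. A strictly increasing chain of nonempty faces of $Y_k$ has at most
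$k+1$ members. Among any three faces, some two have the same intersection as all three.

Write $B\vee B'$ for the smallest face containing $B$ and $B'$. \emph{Among any three faces
$B_1,B_2,B_3$, one is contained in the join of the other two.} Otherwise, let $J_i$ be the
join that omits $B_i$. For each $i$, an element of $B_i\setminus J_i$ lies in the other two
joins. So no two of $J_1,J_2,J_3$ have the same intersection as all three, a contradiction.

The random chain is defined recursively. In $Y_0$ it is $F_0=\emptyset$, $F_1=Y_0$. Given a
random chain $F'_0,\dots,F'_k$ in $Y_{k-1}$, draw a uniform $a\in Y_k$, and set
$F_0=\emptyset$ and $F_j=[F'_{j-1},a]$ for $1\le j\le k+1$. Then $F_1=\{a\}$ and
$F_{k+1}=Y_k$. Lemma~\ref{lem:block} uses $F_0,\dots,F_m$ in $Y_m$.

\begin{proof}[Proof of Lemma~\ref{lem:block}(a)]
We prove the bound in $Y_k$, for $1\le j\le k$, by induction on $k$. If $j=1$, the other
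faces reveal exactly the chain $F'$ and the letters of $a$ outside the single position
$F'_1$. The remaining letter is uniform, so $u=a$ has probability at most $1/(2m)$.

If $j\ge2$, the other faces reveal exactly $a$ and all of $F'$ except $F'_{j-1}$. For
$u\notin F_{j-1}$ to hold, $u$ must differ from $a$ at some position outside $F'_{j-2}$.
Fix one such position $u'$. Then $u\in F_j$ requires
$u'\in F'_{j-1}\setminus F'_{j-2}$, which has probability at most $1/(2m)$ by induction.
\end{proof}

\noindent\textbf{The Class.}
From now on a face means a nonempty face of $Y_m$, and $N$ is the number of faces. Let
$\kappa=100N$ and $z=400N\kappa$, and take a prime $q\ge Nz$. Fix a set of $\kappa$
\emph{keys} in $\F_q$, and pairwise disjoint sets $S_B\subseteq\F_q$ of size $z$, one for
each face $B$.

A parameter $\xi$ consists of an affine function $g_0:\F_q\to\F_q$ and, for each face $E$,
a \emph{tag} $(k_E,g_E)$ made of a key and an affine function. The random $\xi$ chooses all
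of these uniformly and independently. For a face $B$, the \emph{list} $w_B$ records the
tags of all faces that do not contain $B$. The \emph{line} on $B$ is
\[
f_B=g_0+\sum_{E\supseteq B}\sigma_E\,g_E,\qquad\text{where}\quad
\sigma_E=\sum_{E':\,E'\cap E=\emptyset}k_{E'} .
\]
An input is a tuple $(B,w,x,y)$, where $w$ is a possible list for $B$, $x\in S_B$ and
$y\in\F_q$. The concept $c_\xi$ accepts it if and only if $w=w_B$ and $y=f_B(x)$.

The distribution $P_{\xi,B}$ draws a uniform $x\in S_B$. With probability $1/2$ it returns
$(B,w_B,x,f_B(x))$ with label $1$. Otherwise it returns $(B,w_B,x,y)$ with label $0$, for a
uniform $y\ne f_B(x)$.

\begin{claim}
The class $\HH_m=\{c_\xi\}$ has $\VC\le2$ and $\LD\le m+2$.
\end{claim}

\begin{proof}
The lists $w_B$ and $w_{B'}$ together determine $w_{B\vee B'}$. If $B\subseteq C$, then
$w_C$ determines $w_B$. It also determines $f_B-f_C$. Indeed, this difference involves only
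$g_E$ for faces $E\supseteq B$ that do not contain $C$, and the keys of faces disjoint from
such an $E$, which do not contain $C$ either.

Two distinct inputs accepted by one concept have distinct $x$-coordinates. Let $C$ be the
join of their faces. Accepting both determines $w_C$ and two values of $f_C$, and hence
$f_C$ itself. So it determines the label of every input whose face lies inside $C$.

Given three inputs accepted by one concept, one of the faces lies in the join of the other
two. Every concept that accepts those two inputs accepts the third. So no three inputs are
shattered.

For the second bound, consider the online learner that predicts $1$ only when the earlier
positive examples force it. All its mistakes are on positive examples. After two mistakes
it knows $(w_C,f_C)$ for some face $C$. A further mistake has a face $B\not\subseteq C$.
It reveals $w_{C\vee B}$, and with it $f_{C\vee B}$. The face $C$ can grow at most $m$
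times, so there are at most $m+2$ mistakes.
\end{proof}

\noindent\textbf{The Decoder.}
Say that $h$ \emph{fits $B$ under $\xi$} if
\[
\E_{x\in S_B}\,h(B,w_B,x,f_B(x))-\E_{x\in S_B,\,y\in\F_q}\,h(B,w_B,x,y)\ge\tfrac14 .
\]
If $h$ has error $e$ on $P_{\xi,B}$, the left side equals $(1-1/q)(1-2e)$. So error at most
$1/4$ implies a fit. On the other hand, fix $h$, $B$ and the list, and let the line be a
uniform affine function. Its values are uniform and pairwise independent, so the left side
has mean $0$ and variance at most $1/(4z)$. By Chebyshev's inequality,
\begin{equation}\label{eq:fit}
\Pr[h\text{ fits a uniformly random line}]\le4/z .
\end{equation}

Call a face $E$ \emph{exposed} if there is a face $B$ that $h$ fits under $\xi$, but under
no parameter obtained from $\xi$ by changing only the key $k_E$. Each face $[S,a]$
prescribes letters at the positions outside $S$. The word $\dec(h,\xi)$ has, at each
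position, the letter prescribed by the first unexposed face that prescribes one, in a fixed
order. If there is no such face, it has the letter $1$.

\begin{proof}[Proof of Lemma~\ref{lem:block}(b)]
Fix the chain and the independent randomness, and let $I=F_m$. Then $h$ is a function of
the lists and lines on $F_1,\dots,F_m$, all of which lie inside $I$. Suppose that $I$ is
unexposed and every face disjoint from $I$ is exposed. Then every unexposed face meets $I$,
and so agrees with $I$ wherever both prescribe a letter. Hence $\dec(h,\xi)\in I$. We bound
the probability that either condition fails.

\textbf{The face $I$ is rarely exposed:} For $B\subseteq I$, the list $w_B$ omits the tag
of $I$. Every $E\supseteq B$ meets $I$, so $f_B$ does not involve $k_I$. Condition on all
of $\xi$ except $k_I$. This fixes $h$. For each face $B$, at most one value of $k_I$ can be
the only value under which $h$ fits $B$. So $I$ is exposed with probability at most
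$N/\kappa=1/100$.

\textbf{Faces disjoint from $I$ are exposed:} Condition instead on all keys, on $g_E$ for
$E\ne I$, and on $g_0+\sigma_Ig_I$. This fixes the lists and lines on all faces inside $I$,
and hence $h$. The function $g_I$ remains uniform, because $g_0$ is uniform. Suppose $h$
has error at most $1/4$ on $P_{\xi,B}$ for some $B$ in the chain, and fix the first such
$B$. Then $h$ fits $B$ under $\xi$.

Let $E'$ be disjoint from $I$, and change its key by an amount $a\ne0$. The new list on $B$
is fixed by our conditioning. The new line is
\[
f_B+a\sum_{E\supseteq B,\ E\cap E'=\emptyset}g_E .
\]
The sum contains $g_I$ and otherwise only fixed terms, so the new line is uniform. By
\eqref{eq:fit} and a union bound over the faces $E'$ and their other keys, $h$ fits $B$
under none of these changed parameters, except with probability $N\kappa\cdot4/z=1/100$.
Outside this event, every face disjoint from $I$ is exposed.

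The two failure probabilities sum to $1/50$.
\end{proof}

\end{document}
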